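# User-level Local Privacy with Optimal Rates: Trading Interaction for Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local differential privacy (LDP) when each user holds $m$ i.i.d. samples that must be protected together. For several specific problems, including stochastic convex optimization, such a user is known to be worth $m$ users with one sample each. We give a guarantee for every task and determine how it depends on interaction.

Take any $\varepsilon$-LDP protocol, $\varepsilon\le1$, with $N$ single-sample users who may speak repeatedly, polynomially many rounds, and a $k$-bit output. We show that, for every data distribution, its output distribution can be reproduced up to a small total variation error under user-level $\varepsilon$-LDP by
$$\tilde O\Big(\frac Nm+\frac k{\varepsilon^2}\Big)\qquad\text{or}\qquad \tilde O\Big(\frac Nm+\frac{\varepsilon N^{3/2}}{m^2}+\frac k{\varepsilon^2}\Big)$$
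users, according to whether they may speak repeatedly or only once. Both bounds are optimal up to logarithmic factors. The second is new already for $m=1$, where it shows that the worst-case price of contacting each user only once is a factor of $\tilde\Theta(1+\varepsilon\sqrt N)$.

## 1. Introduction

In the local model of differential privacy (Kasiviswanathan et al., 2011; Duchi et al., 2013), users randomize their data before an untrusted server sees it. Most of the theory is *item-level*: each user holds one sample. In applications a user usually holds $m>1$ samples, and *user-level* LDP asks that her messages be insensitive to replacing all of them.

Bassily & Sun (2023) showed that, under conditions on the loss and the parameters, user-level LDP stochastic convex optimization (SCO) in dimension $d$ has excess risk $\tilde\Theta(\sqrt{d/(nm\varepsilon^2)})$. Thus $n$ users with $m$ samples do as well as $nm$ users with one sample, although their total privacy budget is $m$ times smaller. The same behavior has been found for discrete distributions (Acharya et al., 2023) and for means and densities (Kent et al., 2024). Each proof is tailored to its problem. Zhao et al. (2024) ask whether the comparison holds for a general task.

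The work of Bassily & Sun points to a second resource. Their central algorithm returns to the same users many times, while their local algorithm contacts each user once. In the local model, returning to users is called *full interaction*, and it can save polynomial factors (Joseph et al., 2019). This leads to the question: *how many users can always be saved by holding $m$ samples each, and does the saving require returning to the same users?*

| Samples per user | Fully interactive | Sequential |
|---|---|---|
| $1$ | $N$ | $\tilde\Theta\big(N+\varepsilon N^{3/2}\big)$ |
| $m$ | $\tilde\Theta\big(\frac Nm+\frac k{\varepsilon^2}\big)$ | $\tilde\Theta\big(\frac Nm+\frac{\varepsilon N^{3/2}}{m^2}+\frac k{\varepsilon^2}\big)$ |

*Table 1.* Worst-case number of users needed to replace a fully interactive item-level protocol with $N=\tilde\Omega(k/\varepsilon^2)$ users, polynomially many rounds and $k$ output bits (Theorems 3.1–3.3).

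**Our contributions:** We answer both parts of the question up to logarithmic factors, as summarized in Table 1. With full interaction, the factor $m$ saving holds for every protocol, until the users are too few to communicate the output. With one message per user there is a third term, and it is unavoidable. In the worst case, $\tilde\Theta((N\varepsilon^2)^{1/4})$ samples per user make up for the loss of full interaction, and $\tilde\Theta((N\varepsilon^2)^{1/2})$ samples restore the whole factor $m$.

Our approach has two parts. First, the users agree on a simulated transcript that the server never learns. This handles the part of the protocol that a typical user can predict from her own data. Second, a fully interactive protocol can concentrate its attention on rare data points that most users do not hold. We restore the influence of these points one scale at a time, paying for an expensive correction only when enough privacy budget has been used to justify it.

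## 2. Preliminaries

**Local protocols.** Each user holds $Z\sim P^m$, independently, where $P$ is an unknown distribution on $\mathcal Z$. A protocol has public randomness and proceeds in rounds. In each round, users send messages whose laws depend on their own data and the transcript so far. This covers private state, which can be resampled given the data and the transcript. Message alphabets are countable, and $\varepsilon\in(0,1]$ throughout.

**Definition 2.1.** A protocol is *$\varepsilon$-LDP* if, for every value of the public randomness, replacing one user's data changes the probability of any transcript by a factor of at most $e^\varepsilon$. It is *sequential* if each user speaks at most once. General protocols are called *fully interactive*. One protocol *$\alpha$-simulates* another if, for every $P$, their outputs are within total variation (TV) distance $\alpha$.

Fix the public randomness and a default input. Let $\nu(y)$ be the probability of a partial transcript $y$ when everyone holds the default input. On inputs $x_1,x_2,\dots$ its probability factors as
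$$\nu(y)\prod_i w_i(y,x_i),\qquad w_i\in[e^{-\varepsilon},e^{\varepsilon}].\tag{1}$$
This interval has length at most $3\varepsilon$.

**Query algorithms.** We use the following intermediate model.

**Definition 2.2.** A *query algorithm on samples* adaptively chooses functions $f_t:\mathcal Z\to[-B_t,B_t]$ and receives answers $y_t\sim\mathcal N(\bar f_t,1)$, where $\bar f_t=\mathbb E_Pf_t$. Its *energy* at $z$ is $\sum_tf_t(z)^2$, and its *cost* is $\sum_t(1+B_t^2)$. A query algorithm *on users* is defined in the same way, with $\mathcal Z^m$ and $P^m$.

**Additional notations.** The protocol to be simulated has $N$ users, $r$ rounds and $k\ge1$ output bits. Put $M=2Nrmk/(\varepsilon\alpha)$ and $L=\lceil C\ln M\rceil$ for a large absolute constant $C$. The notation $\tilde O$ hides powers of $L$.

*Polynomial* means $(ML)^{O(1)}$. An algorithm has *polynomial size* if its number of steps and its bounds $B_t$ are polynomial. *Negligible* means at most $M^{O(1)}e^{-\Omega(L)}$, with constants independent of $C$, and *w.h.p.* means except with negligible probability. Square roots and polynomial multiples of negligible quantities are negligible. We choose $C$ last.

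Let $\eta=L^{-3}$ and $s=\max\{1,\lfloor m/L\rfloor\}$. A user splits her data into disjoint groups $S_1,S_2,\dots$ of $s$ samples.

We use four standard facts.

- **(F1)** Let $X_t\in[0,c]$ be adapted, with conditional means $m_t$. W.h.p. all partial sums satisfy $\sum X_t\le2\sum m_t+cL$ and $\sum m_t\le2\sum X_t+2cL$.
- **(F2)** Let $h_t$ be predictable and $\xi_t$ conditionally centered and $1$-subgaussian. The probability that at some time $|\sum h_t\xi_t|\ge u$ and $\sum h_t^2\le v$ is at most $2e^{-u^2/(2v)}$.
- **(F3)** (Pinelis, 1994) The average of $s$ i.i.d. centered Euclidean vectors with norm at most $c$ and mean squared norm at most $v$ has norm $O(\sqrt{vL/s}+cL/s)$ w.h.p.
- **(F4)** The TV distance between two processes is at most the sum of the expected TV distances between their conditional steps. Hence changing the query means of a polynomial-size algorithm negligibly, in expectation, changes its law negligibly.

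## 3. Our results and techniques

Below, $\Pi$ is any item-level $\varepsilon$-LDP protocol with $N$ users, $r$ rounds and $k$ output bits, and $\alpha\in(0,1)$.

**Fully interactive protocols.** In the central model, Ghazi et al. (2023) turn any approximately private item-level algorithm into a user-level one with about $\sqrt m$ times fewer users. The generic results of Ghazi et al. (2021), which include the local model, and of Bun et al. (2023) require each user to hold enough data to solve the task alone. Our first theorem holds for every $m$.

**Theorem 3.1.** *For every $m\ge1$, $\Pi$ is $\alpha$-simulated by a user-level $\varepsilon$-LDP protocol whose number of users is*
$$\tilde O\Big(\frac1{\alpha^2}\Big(\frac Nm+\frac k{\varepsilon^2}\Big)\Big).$$

For example, consider SCO with $1$-Lipschitz losses on the unit ball. Item-level private SGD reaches excess risk $\rho$ with $N=O(d/(\varepsilon\rho)^2)$ users (Duchi et al., 2013), and its output can be rounded to $O(d\log(2/\rho))$ bits. Theorem 3.1 therefore gives excess risk $\tilde O(\sqrt{d/(nm\varepsilon^2)})$, with probability $0.9$, whenever $n=\tilde\Omega(d/\varepsilon^2)$. With full interaction allowed, this removes the requirement of Bassily & Sun (2023) that the loss be smooth or that $n>md/\varepsilon^2$.

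**Sequential protocols.** Joseph et al. (2019) make an item-level protocol sequential with $O(\kappa N)$ users, where $\kappa\varepsilon$ bounds the sum of the privacy parameters of one user's messages. The factor $\kappa$ can be of the order of $r$. Our bound does not involve $\kappa$.

**Theorem 3.2.** *For every $m\ge1$, $\Pi$ is $\alpha$-simulated by a sequential user-level $\varepsilon$-LDP protocol in which each user sends one bit and the number of users is*
$$\tilde O\Big(\frac Nm+\frac{\varepsilon N^{3/2}}{m^2}+\frac k{\varepsilon^2}\Big).$$
*For $m=1$, the entire transcript of $\Pi$ can be simulated with the number of users given by $k=1$.*

Every term is necessary. In the next theorem, the item-level protocols succeed with probability $0.99$, and the lower bounds apply to user-level $\varepsilon$-LDP protocols that succeed with probability $2/3$.

**Theorem 3.3.**

1. *Let $w=\lceil4\log_2(60t^3/\varepsilon^2)\rceil$ and $m\le t/(5w)$. Some one-bit task is solved in $t$ rounds by $N=O(t^2\log t/\varepsilon^2)$ item-level users, while sequential protocols need $\Omega(t^3/(\varepsilon^2m^2w^3))=\tilde\Omega(\varepsilon N^{3/2}/m^2)$ users.*
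2. *If $N\varepsilon^2$ exceeds an absolute constant, some one-bit task is solved by $N$ item-level users and needs $\Omega(N/m)$ users, even with full interaction.*
3. *Some $k$-bit task is solved by $\tilde O(k/\varepsilon^2)$ item-level users and needs $\Omega(k/\varepsilon^2)$ users for every $m$, even with full interaction.*

When $m>t/(5w)$, the term $\varepsilon N^{3/2}/m^2$ is $\tilde O(N/m)$, so part 2 covers the remaining range. The proof is in Appendix A.

**Parameter requirements.** Nothing depends on the size of $\mathcal Z$ or of the messages, and $r$ enters only through logarithms. Some dependence on $r$ is needed for the last sentence of Theorem 3.2, by the exponential separation of Joseph et al. (2020). The results concern the number of users. Local computation can take exponential time, and we have not optimized the powers of $L$.

### 3.1. Our technique: hidden transcripts, repaired scale by scale

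We first rewrite $\Pi$ as a query algorithm on samples with energy $K=\tilde O(N\varepsilon^2)$ at every point. Publishing its answers could reveal about $K$ bits about $P$, while $N/m$ private users can reveal only about $K/m$ bits. So the answers must stay hidden from the server.

Let $m\ge L$ and $\mu=s/L^2$. Call a deterministic, polynomial-size query algorithm on samples *light* if its energy is always at most $\mu^2$ at every point, and the $P$-average of its energy is at most $\mu$ w.h.p.

An *assisted algorithm* is a query algorithm on users that also has a hidden state. In a *hidden draw*, it runs a light algorithm and appends the answers to that state. The light algorithm and all query functions may depend on the hidden state. The control flow, the lengths of the draws and the bounds $B_t$ depend only on the public history.

**Theorem 3.4.** *An assisted algorithm of polynomial size can be simulated, with negligible error, by an ordinary query algorithm on users. Each hidden draw is replaced by queries of total cost $L^{O(1)}$. The other queries keep their bounds and, w.h.p., their values at an independent $Z\sim P^m$.*

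The proof names a sample by a short hash among shared candidates, as in Braverman & Rao (2014). The candidates form a Poisson process, as in Li & El Gamal (2018).

A stretch of the run with average energy $\mu$ need not be light, because a rare point may spend its whole budget there. We therefore mute each point once it has spent $\lambda_0^2\approx m^2$, and then repair the damage by rejection sampling. Raising the cap from $\lambda^2/4$ to $\lambda^2$ costs about $(\lambda/m)^2$, but has to be done only once per $\lambda$ units of average energy. Summing $(K/\lambda)(\lambda/m)^2$ over dyadic $\lambda\le\sqrt K$ gives $K^{3/2}/m^2$. With full interaction, only users who hold a muted point pay for its repair, and the total drops to $K/m$.

Cutting a protocol into blocks and correcting each by rejection goes back to Barak et al. (2013). Here the hierarchy of caps is what gives the optimal exponent.

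### 3.2. Proof of Theorem 3.4

Consider one draw, and suppose for now that the users know the light algorithm. Say it makes $T'$ queries. For $y\in\mathbb R^{T'}$, let $b=b(y)$ be the vector of query means along $y$, and let $b^S$ be the vector of empirical means on a group $S$. Let $Q$ and $Q^S$ be the laws of the answers under these two choices of means. Their log-densities relative to the standard Gaussian are
$$\ell=\langle y,b\rangle-\tfrac12\|b\|^2,\qquad \ell^S=\langle y,b^S\rangle-\tfrac12\|b^S\|^2 .$$

**Algorithm 1** Hidden draw

1. Publicly sample a Poisson process of points $(y,\tau)\in\mathbb R^{T'}\times(0,\infty)$ with intensity $\mathcal N(0,I)\otimes d\tau$. Give each point an independent uniform *name* in $\{0,1\}^L$.
2. The *list* of a group $S$ consists of the points with $\tau\le e^2Le^{\ell^S(y)}$. Declare it empty if it has more than $16L$ points.
3. Grow prefixes of names from the empty string to length $L$. For each one-bit extension of a kept prefix, query $\sqrt L$ times the indicator that some name in the list of $S_1$ starts with it. Keep it if the answer is at least $\sqrt L/2$. Abort if more than $64L$ prefixes of one length are kept.
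4. For each kept name, a user *decodes* it as the first point $(y,\tau)$ with that name in the lists of $S_1,\dots,S_L$, and computes
$$V=\tfrac12\langle y,b^{S_1}+b^{S_2}\rangle-\tfrac12\langle b^{S_1},b^{S_2}\rangle .$$
Query $\sqrt L$ times the value $V-\ln(\tau/L)$ clipped to $[-2L,2L]$, using $0$ if there is no such point. Accept the name if the answer is nonnegative.
5. Publish a uniformly random accepted name.

*Groups estimate the likelihood.* Draw $y\sim Q$ and $S$ independently. By lightness and (F3), $\|b^S-b\|=O(L^{-1/2})$ w.h.p. The coordinates of $y-b$ are independent standard Gaussians, $b^S-b$ is predictable, and
$$\ell^S-\ell=\langle y-b,b^S-b\rangle-\tfrac12\|b^S-b\|^2 .$$
So by (F2), the event
$$\|b^S-b\|\le1\quad\text{and}\quad|\ell^S-\ell|\le1\tag{2}$$
fails with some negligible probability $\gamma$. Call $y$ *good* if (2) fails for at most a $\sqrt\gamma$ fraction of groups and $\|y\|_\infty\le\mu+\sqrt L$. Then $Q(\mathrm{bad})$ is negligible.

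So is $\mathbb E_SQ^S(\mathrm{bad})$. To see this, let $E_S=\{\|b^S-b\|>1\}$. Let $\tilde Q$ use the means $b^S$ as long as their accumulated squared deviation from $b$ is at most $1$, and the means $b$ afterwards. It agrees with $Q^S$ outside $E_S$, and $\mathbb E_Q(d\tilde Q/dQ)^2\le e$. Hence
$$Q^S(\mathrm{bad})\le\tilde Q(\mathrm{bad}\cup E_S)\le\sqrt{e\,Q(\mathrm{bad}\cup E_S)} .$$

*Kept names are decoded consistently.* Given the public randomness, the *popularity* of a point, name or prefix is the probability that it occurs in the list of a random group. W.h.p. Step 3 keeps every prefix of popularity at least $3/4$ and none of popularity below $1/4$. Lists have at most $16L$ points, so it does not abort.

Two independent lists contain distinct points with the same name with probability at most $(16L)^22^{-L}$. W.h.p. this probability stays negligible given the public randomness. Fix a kept name and average over the lists that contain it. We obtain a point with that name such that only a negligible fraction of lists contain any other point with that name. This point has popularity at least $1/8$. A user has $L$ independent lists, so she decodes it w.h.p.

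Before truncation, the expected number of bad points in a list is $e^2L\,\mathbb E_SQ^S(\mathrm{bad})$. Thus w.h.p. every point of popularity at least $1/8$ is good, and therefore has $\tau\le e^3Le^\ell$. Also, w.h.p. no point has $\tau<e^{\ell-L}$.

*The draw has the right law.* For fixed $y$ we have $\mathbb EV=\ell$ and
$$V=\tfrac12(\ell^{S_1}+\ell^{S_2})+\tfrac14\|b^{S_1}-b^{S_2}\|^2 .$$
For good $y$, it follows that $|V-\ell|\le2$ w.h.p., and $V$ is always polynomially bounded. So clipping and decoding errors change the means in Step 4 negligibly. By (F4), we may assume that a kept point is accepted exactly when
$$\tau\le L\exp\big(\ell(y)+G/\sqrt L\big),\tag{3}$$
where $G$ is an independent standard Gaussian.

Imagine applying (3) to every point of the process. The $y$-coordinates of the points that pass form a Poisson process with intensity $Le^{1/(2L)}Q$. W.h.p. there is such a point, and a uniformly chosen one has law $Q$.

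W.h.p. all points that pass are good and have $\tau\le eLe^\ell$. An untruncated list has $\mathrm{Poisson}(e^2L)$ points, so truncation has negligible probability. These points therefore have popularity negligibly close to $1$. Their names are kept and are decoded to them. Hence Algorithm 1 w.h.p. makes the same choice as the imagined procedure.

*Many draws.* Run the whole algorithm in a hybrid where users are handed the outcomes of earlier draws. By the above, it is negligibly far from the assisted algorithm. Its history is independent of a fresh $Z$, so w.h.p. that user decodes all draws correctly, one after another. Replacing the outcomes by the decoded values thus changes each query mean negligibly in expectation, and (F4) completes the proof. □

## 4. Simulation primitives

### 4.1. From protocols to queries and back

The following two conversions are proved in Appendix B.

**Lemma 4.1.** *The transcript of $\Pi$ can be simulated, with negligible error, by a polynomial-size query algorithm $\mathcal A$ on samples. Its energy is at most $K=L^{O(1)}N\varepsilon^2$ at every point and for every sequence of answers.*

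**Lemma 4.2.** *Consider a polynomial-size query algorithm on users, and a polynomially bounded $B\ge1$.*

1. *If its cost is at most $B$, it is simulated with negligible error by a sequential $\varepsilon$-LDP protocol with $\tilde O(B/\varepsilon^2)$ users who send one bit each.*
2. *If its energy at an independent $Z\sim P^m$ is at most $B$ w.h.p., it is simulated with error $\alpha/2$ plus a negligible term by an $\varepsilon$-LDP protocol with $\tilde O(B/(\varepsilon\alpha)^2)$ users.*

We make the coins of $\mathcal A$ public and treat it as deterministic. Set $\lambda_0=s/(2L^8)$ if $m\ge L$, and $\lambda_0=\eta$ otherwise.

A query $f$ can be *split* into $q$ copies of $f/\sqrt q$: add the answers and divide by $\sqrt q$. This preserves energy. So we may assume that $\mathcal A$ makes a polynomial number $T$ of queries, each with $|f_t|\le\eta\min\{1,\lambda_0\}/8$.

### 4.2. Drafts and clocks

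A *draft with $c$ channels* extends a given prefix of answers of $\mathcal A$ as follows. A random seed is drawn first. At steps $t=1,2,\dots$, a rule looks at $P$, the seed and the earlier values of channel 1. It either ends the draft or chooses a function $g_t$ with $g_t(z)\in\{0,f_t(z)\}$. Here $f_t$ is the next query of $\mathcal A$ when channel 1 supplies the answers. Then independent values $y^1_t,\dots,y^c_t\sim\mathcal N(\bar g_t,1)$ are drawn. The draft ends at the latest when $\mathcal A$ finishes.

An assisted algorithm *produces* a draft if its hidden state and public history determine values $y^i_t$ and functions $g_t$ with this joint law, up to negligible error. Two drafts in succession form a draft. So does a draft cut short by another such rule.

Write $e_t(z)=\sum_{u\le t}f_u(z)^2$, counted from the start of the draft. The *progress* of a draft is the final value of $\bar e_t$. A draft is *exact* if $g_t=f_t$ throughout. Total progress along a run is at most $K$. Hence $\lfloor K/p\rfloor+1$ successive exact drafts, each of which finishes $\mathcal A$ or has progress at least $p$, give a complete run with the correct law.

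**Lemma 4.3.** *Let $0=H_0\le H_1\le\cdots$ be functions of a sample, or of a user's data, with increments at most $\eta/8$. Suppose $H_t$ is determined by the seed and by channel 1 before step $t$. There are two rules for cutting the draft. Under each, the last retained step $\sigma$ always has $\bar H_\sigma\le\eta$, and has $\bar H_\sigma\ge\eta/4$ if a cut is made. Up to negligible error:*

1. *The* online clock *is carried out by one query per step, with total energy at most $L^9H_\sigma^2$.*
2. *The* search clock *is carried out on a finished draft by at most $L$ queries of the form $L^5H_t$.*

*Proof.* Keep $H_t$ constant after the draft ends, so that the server need not know its length.

The online clock is the tree mechanism (Dwork et al., 2010; Chan et al., 2011). Let $t^-$ be $t$ minus the largest power of two dividing $t$. At step $t$, query $(L/\eta)(H_t-H_{t^-})$. Adding the rescaled answers at $t,t^-,(t^-)^-,\dots$ estimates $\bar H_t$ with standard deviation at most $\eta/\sqrt L$. Put the noise into the seed, conditioned on all errors being at most $\eta/8$. Cut after the first step whose estimate is at least $\eta/2$. The bounds on $\bar H_\sigma$ follow. The intervals $(t^-,t]$ of each length are disjoint and there are at most $L$ lengths, which gives the energy bound.

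For the search clock, give every time $t$ an independent estimate of $\bar H_t$ with standard deviation $\eta/L^2$. Again put the noise into the seed, now conditioned on all errors being at most $\eta/(16L)$. If $2^v$ is the largest power of two dividing $t$, say that $t$ *fires* when its estimate is at least
$$\theta_v=\eta\Big(\frac12-\frac v{8L}\Big).$$
Cut after the first time that fires. This rule does not look ahead, and the bounds follow from $\theta_v\in[3\eta/8,\eta/2]$.

Binary search finds this time. Suppose the midpoint of a dyadic interval does not fire. Every interior time to its left has a mean that is no larger and a threshold that is higher by at least $\eta/(8L)$, so it does not fire either. We therefore go left when the midpoint fires and right otherwise. Only the visited estimates need to be queried. □

### 4.3. Correcting a draft

Suppose the rule of a draft also chooses functions $h_t$, available to the queries, with $g_t(z)+h_t(z)\in\{0,f_t(z)\}$. Write $h(z)$ for the vector $(h_t(z))_t$, and put
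$$U(Z)=\frac1s\sum_{z\in S_1}\|h(z)\|.$$
We write $U_t$ for the same quantity over the first $t$ steps.

**Algorithm 2** Correction

1. Produce a draft with $c+1$ channels, where $2\le c+1\le L$.
2. Put $\zeta=\sum_{i\le c}(y^i-y^{c+1})$. Publicly draw $\zeta'$ with independent $\mathcal N(0,c+c^2)$ coordinates.
3. Query $\frac{L^2}s\sum_{z\in S_1}\langle h(z),\zeta\rangle$, and the same function with $\zeta'$. Divide the answers by $L^2$ to get $A$ and $A'$.
4. Accept with probability $e^{A-1/(4L)}\cos A'$, clipped to $[1-1/L,1]$. On rejection, return to Step 1.
5. Drop channel $c+1$ and replace $g_t$ by $g_t+h_t$.

**Lemma 4.4.** *Suppose that $\mathbb E_z\|h(z)\|\le2\eta$ always. Then Algorithm 2 produces the $c$-channel draft that follows the same rule but uses the functions $g_t+h_t$. At an independent $Z$, its queries have absolute value $\tilde O(1+U(Z))$ w.h.p.*

*Proof.* Given the past, $\zeta_t\sim\mathcal N(0,c+c^2)$, because the means of the channels cancel. Since $\|\bar h\|\le2\eta$, (F2) gives $|A|,|A'|\le2L^{-3/2}$ w.h.p., and then no clipping occurs. Also $\mathbb Ee^{2A}=O(1)$. By Cauchy–Schwarz, clipping changes the acceptance probability negligibly in expectation.

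Condition on the seed and on channels $1,\dots,c$. The rule never reads channel $c+1$, so $y^{c+1}\sim\mathcal N(\bar g,I)$. The variables $A$ and $A'$ are conditionally independent, and
$$\mathbb Ee^A=\exp\Big(\sum_{i\le c}\langle\bar h,y^i-\bar g\rangle+\frac{c^2}2\|\bar h\|^2+\frac1{2L^4}\Big),$$
$$\mathbb E\cos A'=\exp\Big(-\frac{c+c^2}2\|\bar h\|^2-\frac1{2L^4}\Big).$$
Their product is
$$\prod_{i\le c}\exp\big(\langle\bar h,y^i-\bar g\rangle-\tfrac12\|\bar h\|^2\big).$$
This is exactly the density of the desired draft relative to the proposed one, which proves the first claim.

For the second claim, apply (F2) with each power of two as a bound on $1+\|h(z)\|$. W.h.p. this gives $|\langle h(z),\zeta\rangle|\le2L^{3/2}(1+\|h(z)\|)$, and likewise for $\zeta'$. □

Correction does not change the rule. So a bound on progress that holds for all seeds and channel values survives it.

**Lemma 4.5.** *From any prefix, and for any $c<L$, one can produce a $c$-channel* base draft *with $g_t=f_t\mathbf 1\{e_t\le\lambda_0^2\}$ that finishes $\mathcal A$ or has progress at least $\eta\lambda_0/4$.*

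- *If $m\ge L$, this takes one hidden draw, and $\Pr_z[e_t(z)>\lambda_0^2]\le2\eta/\lambda_0$ at its end.*
- *If $m<L$, it takes no hidden draw and has cost $\tilde O(1)$.*

*Proof.* Let $m\ge L$. Consider the algorithm on samples that asks each $g_t$ a total of $c$ times and runs the online clock with $H_t=\sum_{u\le t}g_u^2/\lambda_0\le\lambda_0$. Pad it to a fixed length with zero queries. Its energy is at most
$$c\lambda_0H_\sigma+L^9H_\sigma^2\le2L^9\lambda_0H_\sigma .$$
This is at most $\mu^2$ pointwise, and its mean is w.h.p. at most $2L^9\lambda_0\eta=\mu$. So the algorithm is light.

Progress is at least $\lambda_0\bar H_\sigma$. A point with $e_\sigma(z)>\lambda_0^2$ has $H_\sigma(z)\ge\lambda_0/2$, so Markov's inequality gives the stated probability.

If $m<L$, start from public Gaussian noise, which is a draft with $g_t=0$ that finishes $\mathcal A$. Apply Lemma 4.4 with $h_t=f_t\mathbf 1\{e_t\le\eta^2\}$, clipping the queries at $\tilde O(1)$ and allowing $L$ attempts. □

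## 5. User-level simulation with full interaction

**Algorithm 3** Simulation with small energy

1. Build $\lfloor4K/(\eta\lambda_0)\rfloor+1$ successive drafts by Algorithm 2. In each attempt, produce a two-channel base draft, set $h_t=f_t-g_t$, and cut it by the online clock with $H_t=U_t$.
2. For each of the $k$ output bits of the resulting run, query $\sqrt L$ times that bit and round the rescaled answer.

**Proof of Theorem 3.1:** If $m<L$, run $\Pi$ itself. Assume $m\ge L$.

*Correctness.* The clock ensures $\mathbb E_z\|h(z)\|\le\eta$, so Lemma 4.4 applies and the corrected drafts are exact. Moreover,
$$\|h(z)\|\le\sqrt{e_\sigma(z)}\,\mathbf 1\{e_\sigma(z)>\lambda_0^2\}\le e_\sigma(z)/\lambda_0 .$$
A draft cut by the clock therefore has progress at least $\eta\lambda_0/4$. Any other draft has the same progress or finishes $\mathcal A$, by Lemma 4.5. So Step 1 gives a complete run, and Step 2 reads its output correctly w.h.p.

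By (F1) there are $\tilde O(1+K/m)$ attempts w.h.p. We abort beyond that number, and we clip the correction queries at a suitable polynomial bound. The algorithm then has polynomial size.

*Energy.* Take an independent $Z\sim P^m$. By Theorem 3.4 and Lemmas 4.3 and 4.4, each attempt has energy $\tilde O(1+U(Z)^2)$ w.h.p. By Lemma 4.5, $h(z)\ne0$ has probability $\tilde O(1/s)$. So w.h.p. it holds for only $\tilde O(1)$ points of $S_1$, and Cauchy–Schwarz gives
$$U(Z)^2\le\frac{\tilde O(1)}{s^2}\sum_{z\in S_1}\|h(z)\|^2 .$$

Fix $z\in S_1$. The accepted attempts form a single run of $\mathcal A$, so their values of $\|h(z)\|^2$ add up to at most $K$. Each attempt has $\|h(z)\|^2\le K$ and is accepted with conditional probability at least $1/2$. By (F1), the sum over all attempts is $O(KL)$ w.h.p.

The total energy is therefore
$$\tilde O\Big(1+\frac Km\Big)+\frac{\tilde O(1)}{s^2}\cdot s\cdot KL+kL=\tilde O\Big(\frac Km+k\Big).$$
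Theorem 3.4 and Lemma 4.2(2) complete the proof. □

## 6. User-level simulation with one message per user

In the sequential model we pay for the range of a query, even if few users come close to it. We therefore raise the cap gradually. Let $\lambda_j=2^j\lambda_0$, and let $J\ge0$ be the least integer with $\lambda_J^2\ge K$. Then $2^J$ is polynomial and $J+1<L$.

**Algorithm 4** $\mathrm{Draft}(j)$, started from a given prefix

1. If $j=0$, return a base draft with $J+1$ channels.
2. Otherwise run Algorithm 2, building each attempt as follows.
   - Call $\mathrm{Draft}(j-1)$ twice in succession and join the results.
   - Set $h_t=(f_t-g_t)\mathbf 1\{e_t\le\lambda_j^2\}$, with $e_t$ counted from the start of the joined draft.
   - Cut by the search clock with $H_t=\min\{U_t,R_j\}$, where $R_j=\max\{1,\lambda_j/s\}$.

**Proof of Theorem 3.2:** We use the following guarantee, which is proved afterwards.

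**Lemma 6.1.** *$\mathrm{Draft}(j)$ produces a draft with $J+1-j$ channels such that:*

1. *$g_t(z)=f_t(z)$ whenever $e_t(z)\le\lambda_j^2$;*
2. *it finishes $\mathcal A$ or has progress at least $\eta\lambda_j/16$.*

*The queries of one attempt at level $j$, excluding recursive calls, can be clipped to have cost $\tilde O(4^j)$.*

By part 1, $\mathrm{Draft}(J)$ is exact. By part 2, $n_J=\lfloor16K/(\eta\lambda_J)\rfloor+1$ successive calls give a complete run. We read its output as in Algorithm 3, at cost $\tilde O(k)$. When $m=1$ there are no hidden draws, so the whole run is public and this last step is unnecessary.

Let $n_j$ and $a_j$ count the calls and the attempts at level $j$. An attempt is rejected with conditional probability at most $1/L$. By (F1), w.h.p.
$$a_j\le n_j+2a_j/L+L,\qquad n_{j-1}=2a_j .$$
Since $(1-2/L)^{-J}=O(1)$, both $n_j$ and $a_j$ are $O(2^{J-j}(n_J+L))$. We abort if they exceed this bound. Including the hidden draws, the cost of the run is
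$$\sum_{j=0}^J\tilde O\big(2^{J-j}n_J\,4^j\big)=\tilde O(4^Jn_J).$$

If $J=0$, this is $\tilde O(1+K/m)$. If $J\ge1$, then $\sqrt K\le\lambda_J<2\sqrt K$, so $4^J=\tilde O(K/m^2)$ and $n_J=\tilde O(1+\sqrt K)$. In both cases the total cost is
$$\tilde O\Big(\frac Km+\frac{K^{3/2}}{m^2}+k\Big).$$
Apply Theorem 3.4 and Lemma 4.2(1), with $K=\tilde O(N\varepsilon^2)$. □

**Proof of Lemma 6.1:** The case $j=0$ is Lemma 4.5. Assume the claim for $j-1$.

We first check the hypothesis of Lemma 4.4. Since $\|h(z)\|\le\lambda_j$, the variable $U$ is a sum of independent terms in $[0,R_j]$. Hence $\mathbb EU^2\le\bar U^2+R_j\bar U$. Together with $\min\{u,R_j\}\ge u-u^2/(4R_j)$, this gives
$$\mathbb E\min\{U,R_j\}\ge\tfrac12\min\{\bar U,R_j\}$$
when $\bar U\le R_j$. The case $\bar U>R_j$ follows by scaling $U$ down. The clock keeps the left side at most $\eta<1/2$, so $\mathbb E_z\|h(z)\|=\bar U\le2\eta$.

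Part 1 now follows from the definition of $h_t$. For part 2, if no cut is made, the progress of the two subdrafts adds up. Suppose a cut is made. By part 1 at level $j-1$, $h(z)\ne0$ implies $e_\sigma(z)>\lambda_j^2/4$. Thus $\|h(z)\|\le4e_\sigma(z)/\lambda_j$, and
$$\bar e_\sigma\ge\lambda_j\bar U/4\ge\lambda_j\bar H_\sigma/4\ge\eta\lambda_j/16 .$$

The clock makes at most $L$ queries bounded by $L^5R_j$. By (F1), $U\le4\eta+LR_j$ w.h.p. So the two correction queries can be clipped at $\tilde O(R_j)$ with negligible effect. As $R_j\le2^j$, the cost is $\tilde O(4^j)$.

Finally, let $\delta_j$ be the TV error at level $j$, maximized over prefixes. An attempt uses two subdrafts and is accepted with probability at least $1/2$. Hence $\delta_j\le8\delta_{j-1}+\gamma$ for a negligible $\gamma$ that does not depend on $j$. Since $8^J$ is polynomial, every $\delta_j$ is negligible. □

## A. Proof of Theorem 3.3

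**Part 1.** The task is a planted version of the pointer jumping problem of Joseph et al. (2019). Let $a\in\{0,1\}^t$ be uniform. A sample from $P_a$ is a pair $(j,X)$. The layer $j$ is uniform in $[t]$, and $X:\{0,1\}^{j-1}\to\{0,1\}$ is uniform subject to $X(a_{<j})=a_j$. The goal is to output $a_t$.

*The item-level protocol.* In round $j$, the server announces its guess $\hat a_{<j}$. Users in layer $j$ report $X(\hat a_{<j})$ correctly with probability $(1+\varepsilon/3)/2$, and all others send fair bits. The server takes a majority vote. Each user sends one biased bit in total, so the protocol is $\varepsilon$-LDP. By Hoeffding's inequality along the correct path, it fails with probability at most $t\exp(-N\varepsilon^2/(18t^2))$.

*A correlation bound.* Let $D_a^j$ be the law of $m$ samples when the constraint on $X$ is imposed only in layers $1,\dots,j$. Fix $j$ with $j+w<t$, fix $a_{\le j}$, and let $\rho$ be a function of $m$ samples with $|\rho|\le e$. We claim that
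$$\mathbb E_{a_{>j}}\big(\mathbb E_{D_a^t}\rho-\mathbb E_{D_a^{j+w}}\rho\big)^2\le5e^2\,2^{-w/2}.\tag{4}$$

Work in $L^2(D_a^j)$. Let $F_a$ be the product of $2\cdot\mathbf 1\{X(a_{<i})=a_i\}$ over the samples $(i,X)$ with $j<i\le j+w$. Let $G_a$ be the same product over the samples with $i>j+w$. The difference in (4) equals $\langle\rho,\psi_a\rangle$, where $\psi_a=F_a(G_a-1)$.

Suppose $a$ and $a'$ first differ at position $j+l$, with $l=t-j+1$ if they are equal.

- If $l\le w$, then $G_a$ and $G_{a'}$ involve disjoint table entries. Given the layers and the other samples, they are independent with mean $1$. So $\langle\psi_a,\psi_{a'}\rangle=0$.
- If $l>w$, then $\langle\psi_a,\psi_{a'}\rangle=\langle F_aG_a,F_{a'}G_{a'}\rangle-\|F_a\|^2$. A sample contributes an expected factor $2$ only in a layer where the two constraints coincide, and at most $1$ otherwise. Both terms thus lie in $[0,(1+l/t)^m]\subseteq[0,e^{l/4}]$.

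For uniform $a'$, each value of $l$ has probability at most $2^{1-l}$. So every row of the Gram matrix has average absolute value at most
$$\sum_{l>w}2^{1-l}e^{l/4}\le5\cdot2^{-w/2}.$$
Bounding its largest eigenvalue by its largest absolute row sum proves (4).

*The hybrid argument.* Put $n_0=\lfloor t^2/(25\varepsilon^2m^2w^2)\rfloor\ge1$ and $p=\lfloor(t-1)/w\rfloor$. Consider a sequential protocol with $n\le pn_0$ users, and split them into consecutive phases $i=0,\dots,p-1$ of at most $n_0$ users. In experiment $\mathsf H$, users in phase $i$ receive data from $D_a^{(i+1)w}$. Its transcript is independent of $a_t$.

Let $\mathsf H_i$ follow $\mathsf H$ before phase $i$, use $D_a^{iw}$ in phase $i$, and then stop. Its transcript is independent of $a_{>iw}$, given $a_{\le iw}$. The two data laws in phase $i$ are within TV distance $mw/t$. By (1), the corresponding message laws have $\chi^2$-divergence at most $25\varepsilon^2(mw/t)^2\le1/n_0$. Hence, through phase $i$, the density of $\mathsf H$ relative to $\mathsf H_i$ has second moment at most $e$.

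For a user in phase $i$, write her randomizer as $\nu(u)\rho_u(Z)$ with $\rho_u\le e$. Given $a$ and the history, her messages in the real experiment and in $\mathsf H$ are at TV distance
$$\tfrac12\,\mathbb E_{u\sim\nu}\big|\mathbb E_{D_a^t}\rho_u-\mathbb E_{D_a^{(i+1)w}}\rho_u\big| .$$
By (4), its second moment under $\mathsf H_i$ is at most $\frac54e^22^{-w/2}$. By Cauchy–Schwarz, its mean under $\mathsf H$ is at most $6\cdot2^{-w/4}$.

Since $n\le t^3/\varepsilon^2$, (F4) puts the real experiment within $6n2^{-w/4}\le0.1$ of $\mathsf H$. The protocol then succeeds with probability at most $0.6$. So more than $pn_0=\Omega(t^3/(\varepsilon^2m^2w^3))$ users are needed.

**Parts 2 and 3.** We use a known contraction argument (see Joseph et al., 2019; Duchi & Rogers, 2019). Let $D,D'$ be two laws for a user's data. By (1), the KL divergence between the corresponding transcripts is
$$\sum_i\mathbb E\ln\frac{\mathbb E_Dw_i}{\mathbb E_{D'}w_i}.$$
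The $i$-th term is the KL divergence caused by switching only user $i$ to $D'$. Its likelihood ratio is $1\pm O(\varepsilon\,d_{\rm TV}(D,D'))$, so the sum is $O(n\varepsilon^2d_{\rm TV}(D,D')^2)$.

For part 2, distinguish $\mathrm{Bernoulli}(\frac12\pm\delta)$, where $\delta$ is a large constant times $1/(\varepsilon\sqrt N)$. Randomized response solves this with $N$ users. For $m$ samples, $d_{\rm TV}^2=O(m\delta^2)$, so $n=\Omega(N/m)$.

For part 3, let $P$ be a point mass at a uniform $k$-bit string, which must be recovered. Randomized response on each bit suffices. The transcript carries $O(n\varepsilon^2)$ information about the string, and Fano's inequality gives $n=\Omega(k/\varepsilon^2)$. □

## B. Details of the conversions in Section 4

### B.1. Proof of Lemma 4.1

We generate the messages of $\Pi$ one at a time. Consider the current speaker, who has sent $\tau$ messages. Let $w_\tau(z)$ be her factor in (1), and let $\nu$ be the law of her next message on the default input. Let $\Delta_u(z)$ be the change in her factor if she sends $u$. Then $\mathbb E_{u\sim\nu}\Delta_u=0$, and the message should have law $\nu(u)(1+\bar\Delta_u/\bar w_\tau)$.

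The denominator is unknown. We carry a noisy value $W_\tau$ in its place, in the spirit of pseudo-marginal sampling (Andrieu & Roberts, 2009). Start from $W_0=1$. To *estimate* $\bar f$ means to query $L^2f$ and divide the answer by $L^2$. Each message is generated by two rejection loops.

1. Draw $u\sim\nu$, estimate $\bar\Delta_u$ by $\hat\Delta$, and accept $u$ with probability $(W_\tau+\hat\Delta)/3$.
2. Put $\tau'=(\tau+1)^-$, in the notation of Lemma 4.3. Propose $W_{\tau+1}$ as $W_{\tau'}$ plus an estimate of $\bar w_{\tau+1}-\bar w_{\tau'}$, and accept it with probability $W_{\tau+1}/3$.

Each loop makes $L$ trials and uses the first accepted one, or the last if none is accepted. Probabilities are clipped to $[0,1]$.

*The law.* At negligible cost, condition each estimation error to have absolute value at most $1/(10L)$. It stays symmetric. Now $W_\tau$ equals $\bar w_\tau$ plus the errors chosen at times $\tau,\tau^-,(\tau^-)^-,\dots$, which we call *active*. All acceptance probabilities lie in $[1/12,1]$. So, again at negligible cost, we may treat the loops as exact rejection samplers.

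We claim that the transcript $y$ and the active errors have joint density $\nu(y)\prod_iW^{(i)}$, relative to the product law of the errors. Here $W^{(i)}$ is the current value of user $i$. This holds initially.

The first loop picks $u$ with probability $\nu(u)(W_\tau+\bar\Delta_u)/W_\tau$. The speaker's factor becomes $\bar w_{\tau+1}$ plus her old active errors. Errors that now become inactive are never used again, and integrating them out removes them from this factor because they have mean zero. The second loop draws the new error with density proportional to $W_{\tau+1}$, and its normalizer is exactly the current factor. This restores the claim.

Integrating out all errors gives $\nu(y)\prod_i\bar w_i$, which is the law of the transcript of $\Pi$.

*The energy.* Fix $z$ and a user. When she holds the default input, $w_\tau(z)$ is a martingale confined to an interval of length $3\varepsilon$. Consider either its conditional variances $\mathbb E_{u\sim\nu}\Delta_u(z)^2$, or its squared increments over consecutive blocks of a fixed dyadic length. In both cases each term is at most $9\varepsilon^2$, and so is the conditional expectation of the sum of all later terms. Repeated use of Markov's inequality shows that the sum exceeds $27\varepsilon^2L$ with probability at most $2^{-L}$. Drawing her input from $P$ increases this probability by a factor of at most $e$.

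Sum over users, dyadic lengths and trials, using (F1) for the random proposals $u$. The energy at $z$ is then at most $K=L^{O(1)}N\varepsilon^2$ w.h.p.

Finally, set all query values at $z$ to zero from the first time its energy would exceed $K$. This enforces the bound on every run, and by (F4) it changes the law negligibly. □

### B.2. Proof of Lemma 4.2

Split the queries so that each satisfies $|\phi|\le\varepsilon/L^3$. We answer such a query with a Poisson coin (Beskos et al., 2006).

Propose $y\sim\mathcal N(0,1)$, rejecting it if $|y|>\sqrt L$. Request a $\mathrm{Poisson}(2)$ number of signs. A user with data $Z$ sends a sign with mean $\psi(Z)=y\phi(Z)$. Accept $y$ if all signs are $+1$.

With independent users, acceptance has probability $e^{-1+y\bar\phi}$. So the accepted value has law $\mathcal N(\bar\phi,1)$ conditioned on $[-\sqrt L,\sqrt L]$. W.h.p. $L$ proposals and $4L$ signs suffice, and we abort otherwise.

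**Part 1.** Use a fresh user for each sign. Each sign is $\varepsilon$-LDP, and there are $\tilde O(B/\varepsilon^2)$ of them.

**Part 2.** In the process just described, an independent $Z$ has $\sum\psi(Z)^2\le B':=4L^2B$ w.h.p., where the sum is over all requested signs. Now take $n=\lceil4L^2B'/(\varepsilon\alpha)^2\rceil$ users, and assign each request to a uniformly random one. The simulation ignores who answered.

Given the data and the earlier signs, the next sign has mean $\frac1n\sum_i\psi(Z_i)$ instead of $\bar\psi$. In the ideal process, the requests are independent of $Z_1,\dots,Z_n$. By the chain rule, the KL divergence from the ideal joint law of data and signs to the new one is
$$O(1)\cdot\mathbb E\sum\Big(\frac1n\sum_i\psi(Z_i)-\bar\psi\Big)^2=O(B'/n).$$
By Pinsker's inequality, the TV distance is at most $\alpha/4$.

To enforce privacy we use individual accounting, as in Feldman & Zrnic (2021). User $i$ tracks $\sum\ln(1+\xi\psi(Z_i))$ over the signs $\xi$ she has sent. Once its absolute value exceeds $\varepsilon/4$, she sends only fair signs. For every input and transcript, her likelihood ratio against fair signs then lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. So the protocol is $\varepsilon$-LDP.

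It remains to show that this safeguard is rarely used. Except with probability $\alpha/4$ plus a negligible term, every user has $\sum\psi(Z_i)^2\le B'$ over all requests. By (F1), the part assigned to her is then w.h.p. at most
$$2B'/n+\varepsilon^2/L^4\le\varepsilon^2/L^2 .$$
Her tracked sum equals $\sum\psi(Z_i)(\xi-\psi(Z_i))+O(\sum\psi(Z_i)^2)$ over her own requests. By (F2), it stays below $\varepsilon/4$ in absolute value w.h.p. The total error is $\alpha/2$ plus a negligible term. □
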